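# Work-Neutral M/M/1 Speed Scaling with Switching Cost: Sharp Heavy-Traffic Costs and a log\* Threshold for the Number of Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic capacity provisioning problem of Vaze and Nair is considered. Jobs with exponential sizes arrive as a Poisson process of rate $\lambda$, and the server must have speed zero whenever the system is empty. The cost is the mean number of jobs plus $\alpha$ times the growth rate of the 2-variation of the speed. For online policies that do not see job sizes, the optimal cost with $k$ nonzero speeds is determined as $\lambda\to\infty$, including the leading constant. It is asymptotic to $3\alpha^{1/3}\lambda$ for $k=1$, and to $5L(\log^{(k-1)}L)^{2/5}$ for every fixed $k\ge2$, where $L=(\alpha\lambda^3)^{1/5}$. With unrestricted speeds it is $\Theta(L)$, and $\log^*\lambda-O(1)$ speeds are necessary and sufficient to come within a constant factor of this. In particular, the cost $O(\lambda^{2/3})$ claimed earlier for a one-speed policy is unattainable with one speed and is beaten with two. Matching bounds are also derived for linear switching cost, for known job sizes, and for the multiserver model with quadratic switching cost.

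## 1 Introduction

In capacity provisioning [2], a data center adapts its service capacity to demand and pays for every adjustment. Vaze and Nair [1] proposed a version in which the queue is modelled explicitly. With $n(t)$ jobs present and service rate $s(t)$, their stochastic formulation asks to minimize
$$
C=\lim_{T\to\infty}\frac1T\left(\int_0^T n(t)\,dt+\alpha\,\mathrm{SC}(T)\right),\tag{1}
$$
where $\mathrm{SC}(T)$ is the switching cost of $s$ on $[0,T]$. Its distinctive feature is *work neutrality*: capacity may not idle, so $s(t)=0$ whenever $n(t)=0$.

At a large arrival rate $\lambda$, work neutrality makes an empty queue expensive, since the speed must drop from about $\lambda$ to zero. A good policy must keep the queue short, keep it away from zero, and change its speed only slightly. We determine how well this can be done, and how many distinct speeds it takes.

### 1.1 Prior Work

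#### 1.1.1 Flow time with switching cost

For Poisson arrivals, exponential sizes and quadratic switching cost, three policies are studied in [1]. In the multiserver model, running one server per job is assigned cost $(1+2\alpha)\lambda$, against a lower bound of $\lambda$. For a single speed-scalable server, a speed proportional to the queue length is assigned cost $\frac32(4\alpha)^{1/3}\lambda$. Finally, a policy that accumulates jobs and then clears them at a single speed is claimed to cost $O(\lambda^{2/3})$. No heavy-traffic lower bound is given for the single server, and we know of no later improvement of these bounds.

Worst-case inputs are also treated in [1] and, with idling allowed, by Rutten and Mukherjee [3]. We do not consider them.

#### 1.1.2 Queues with switching costs

Starting service only after a threshold is reached goes back to Yadin and Naor [4]. Lu and Serfozo [5] and Kitaev and Serfozo [6] give conditions under which hysteretic policies are optimal for an M/M/1 queue with finitely many rates. Ormeci Matoglu and Vande Vate [7] and Vande Vate [8] study the Brownian analogue. These works describe or compute optimal policies for a given set of rates.

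#### 1.1.3 Control with few speeds or prices

For flow time plus energy without switching cost, one nonzero speed is already within a constant factor of optimal [9]. In the pricing of large queues, Kim and Randhawa [10] show that two prices achieve the optimal loss up to a logarithmic factor. Balseiro, Ma and Zhang [11] prove a similar result for reusable resources. Qu and Varma [12] compare two-level and fully dynamic control of arrivals.

### 1.2 Comparison with Prior Work

Unlike [5–8], we optimize over the set of speeds, and we obtain the cost in closed asymptotic form. The logarithmic loss that we find for two speeds parallels [10–12]. Our algorithm combines hysteresis with the idea, used in those works, of a drift that makes the boundary exponentially unlikely. What is new is the full hierarchy in $k$, with sharp lower bounds against all history-dependent randomized policies. The lower bounds start from standard level-crossing arguments [13].

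### 1.3 Our Contributions

1. **Single server.** For fixed $\alpha$ and $\lambda\to\infty$, the optimal costs are given below. Entries without $\Theta$ are exact up to a factor $1+o(1)$, and $\log^{(j)}$ is the $j$-fold natural logarithm. In all rows but the last, policies are online and do not see job sizes.

   | Nonzero speeds | Quadratic cost | Linear cost |
   |---|---|---|
   | $1$ | $3\alpha^{1/3}\lambda$ | $3\alpha^{1/3}\lambda^{2/3}$ |
   | $2$ | $5\alpha^{1/5}\lambda^{3/5}(\frac35\log\lambda)^{2/5}$ | $4\alpha^{1/4}\lambda^{1/2}(\frac12\log\lambda)^{1/4}$ |
   | fixed $k\ge3$ | $5\alpha^{1/5}\lambda^{3/5}(\log^{(k-1)}\lambda)^{2/5}$ | $4\alpha^{1/4}\lambda^{1/2}(\log^{(k-1)}\lambda)^{1/4}$ |
   | unrestricted | $\Theta(\lambda^{3/5})$ | $\Theta(\lambda^{1/2})$ |
   | unrestricted, sizes known | $\Theta(\lambda^{3/5}/\log^{4/5}\lambda)$ | $\Theta(\lambda^{1/2}/\log^{3/4}\lambda)$ |

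   - The order of the fourth row is attainable with $k$ speeds if and only if $k\ge\log^*\lambda-O(1)$.
   - The first row contradicts the $O(\lambda^{2/3})$ claim of [1]. Remark 2 locates the error.
   - The last row is attained online, and its lower bound holds even for offline schedules.

2. **Multiserver.** With quadratic cost and unknown sizes, the optimal online cost is $\lambda+\Theta(\lambda^{3/5})$. If only $k\ge2$ nonzero server counts are allowed, the excess over $\lambda$ is the corresponding entry of the table, with the same constant.

## 2 Model

The system starts empty. Jobs arrive as a Poisson process of rate $\lambda$, and their sizes are independent exponentials of mean one. The total service rate $s(t)$ is right-continuous and piecewise constant, with finitely many jumps on bounded intervals. We use both models of [1].

**Single server speed-scaling model:** $s(t)\in[0,\infty)$, and $s(t)=0$ if $n(t)=0$.

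**Multiserver model:** $s(t)\in\{0,1,\dots,n(t)\}$.

For $p\in\{1,2\}$, the switching cost is the $p$-variation
$$
\mathrm{SC}(T)=\sup_{0\le x_0<\dots<x_r\le T}\ \sum_{i=1}^r|s(x_i)-s(x_{i-1})|^p.\tag{2}
$$
The quadratic case $p=2$ is the definition in [1], and $p=1$ is the linear case.

Except in Section 3.4, a *policy* sees past arrivals, past departures and its own random choices, but not job sizes. Given this history, departures occur with intensity $s(t-)$. A *$k$-speed policy* takes its nonzero speeds from a fixed set of at most $k$ values, which may depend on $\lambda$ and $\alpha$.

Let $C_k$ be the infimum of (1) over single server $k$-speed policies, and $C_\infty$ the infimum over all single server policies. As in [1], the infima range over policies for which (1) is almost surely a constant. Our lower bounds in fact hold almost surely for the lower limit in (1), whether or not the limit exists.

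**Normalization.** From now on, time is measured in units of $1/\lambda$ and speed in units of $\lambda$. The arrival rate becomes $1$, and the weight $\alpha$ becomes
$$
\Lambda=\alpha\lambda^{p+1}.\qquad\text{We write}\qquad L=\Lambda^{1/(p+3)}.
$$
Put $\log^{(0)}L=L$ and $\log^{(j+1)}L=\max\{1,\log\log^{(j)}L\}$. Let $\log^*L$ be the least $j$ with $\log^{(j)}L=1$. Implicit constants are absolute, except in Section 4, where they may depend on $\alpha$.

**Remark 1.** The computations for Markovian policies in [1] sum the squares of the individual jumps of $s$, which gives at most (2). Lemma 1, Theorem 3(i) and Theorem 10(i) hold under either convention, because their lower bounds charge only individual jumps. For unrestricted speeds and $p=2$ we need (2), since otherwise a change could be split into tiny jumps at almost no cost. Remark 3 covers Markovian policies under the jump convention.

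## 3 Single Server Speed-Scaling Model

We first treat the easy case of one speed. Proofs not given in this section are in the Appendix.

### 3.1 One speed

The policy $\mathsf{ALG}_3$ of [1] waits for $U$ jobs and then runs at speed $1+\delta$ until the system is empty. A cycle has mean length $U+U/\delta$ and switching cost $2(1+\delta)^p$. The mean number of jobs is $(U-1)/2+1/\delta$ [4]. Hence its cost is
$$
\frac{U-1}2+\frac1\delta+\frac{2\Lambda\delta(1+\delta)^{p-1}}U.\tag{3}
$$
Taking $\delta=\Lambda^{-1/3}$ and $U=\lceil2\Lambda^{1/3}\rceil$ gives $(3+o(1))\Lambda^{1/3}$. No one-speed policy does asymptotically better.

**Lemma 1.** *$C_1=(3+o(1))\Lambda^{1/3}$ as $\Lambda\to\infty$.*

**Remark 2.** In the original units, $\mathsf{ALG}_3$ with speed $\mu$ has mean busy period $U/(\mu-\lambda)$. The analysis in [1] uses $U\mu/(\mu-\lambda)$, which treats the initial work as a length of time. For $p=2$, the parameters proposed there are $U=\Theta(\lambda^{2/3})$ and $\delta=\Theta(\lambda^{-2/3})$, and (3) is then $\Theta(\lambda^{5/3})$. The qualitative conclusion of [1], that cost $o(\lambda)$ is attainable, is nevertheless true, as we show next.

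### 3.2 Algorithm

Emptying the queue can be made rare by slowing down slightly when the queue is short. That slowdown is itself a costly switch, and it can be made rare by an earlier and gentler one. Our algorithm repeats this idea as often as the number of speeds allows.

For $k\ge2$, put
$$
g=\log^{(k-1)}L,\qquad X=L\,g^{p/(p+3)},\qquad\text{so that}\qquad X^{p+3}=\Lambda g^p.\tag{4}
$$
In statements involving $g$, we assume that $g$ is large, and $o(1)$ refers to $g\to\infty$, **uniformly in $k$**. Let $g_1=g$ and $g_{j+1}=e^{g_j}$. Then $g_k=L$ and $\sum_j1/g_j\le2/g$.

Define drifts $a_j$ and widths $w_j$ by
$$
a_1=\frac gX,\quad w_1=\lceil(p+g^{-1/2})X\rceil,\qquad
a_j=\frac{g_jg_{j-1}}X,\quad w_j=\left\lceil\frac{3pX}{g_{j-1}}\right\rceil\quad(1<j<k),
$$
and $a_k=1$. The $a_j$ are increasing, and $a_{k-1}\le(\log L)^2/L$. Finally, set
$$
M_j=w_j+\dots+w_{k-1},\quad M_k=0,\qquad \delta=1/X,\quad U=\lceil2X\rceil,\quad H=M_1+U.
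$$

**Algorithm $\mathcal A_k$:** Wait at speed zero until $H$ jobs are present. Then repeat the following cycle.

- *Drain.* Run at speed $1+\delta$ until $n(t)=M_1$.
- *Refill.* Set the speed to $1-a_1$. For $j=2,\dots,k$, lower it to $1-a_j$ the first time in this cycle that $n(t)=M_j$. End the cycle when $n(t)=H$.

Since $M_k=0$ and $a_k=1$, the algorithm is work neutral and has $k$ nonzero speeds.

**Lemma 2.** *The cost of $\mathcal A_k$ is at most $(p+3+o(1))X$.*

*Proof.* Let $1-a_D$ be the lowest speed used in a cycle. Within the cycle the speed falls monotonically and then jumps back, so its $p$-variation is $2(\delta+a_D)^p$. Adding a point of maximum speed to a partition cannot decrease the sum in (2). The switching cost is therefore additive over cycles.

A walk with up-rate $1$ and down-rate $1-a_j$ ever descends by $w_j$ with probability $(1-a_j)^{w_j}$. Thus $\mathbb P(D\ge j+1)\le e^{-a_jw_j}$. This is at most $e^{-pg-\sqrt g}$ for $j=1$, and at most $g_{j+1}^{-3p}$ for $1<j<k$. Also $Xa_{j+1}\le g_{j+1}g_j$ for $1\le j<k$, where the case $j=k-1$ uses $X\le Lg$. Hence
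$$
\mathbb E(Xa_D)^p\le g^p+e^{-pg-\sqrt g}(ge^g)^p+\sum_{j=2}^{k-1}g_{j+1}^{-p}=(1+o(1))g^p.\tag{5}
$$

The drain consists of $U$ M/M/1 busy periods, sitting on the base levels $M_1,\dots,H-1$. Each has mean length $1/\delta$ and mean area $(1+\delta)/\delta^2$ above its base. During the refill, $n(t)\le H$ and the drift of $n(t)$ is at least $a_1$. By optional stopping, the refill has mean length at most $U/a_1$.

The cycles are i.i.d., with mean length at least $U/\delta$. By the renewal reward theorem, (1) is almost surely a constant, and it is at most
$$
M_1+\frac{U+1}2+\frac1\delta+\frac{H\delta}{a_1}+\frac{2\Lambda\delta}U\,\mathbb E(\delta+a_D)^p.
$$
Here $M_1=(p+o(1))X$, and the next two terms are each $(1+o(1))X$. The fourth term is $O(X/g)$. Since $\delta\le a_D/g$, the last term is at most $(1+o(1))\Lambda g^p/X^{p+2}=(1+o(1))X$ by (4) and (5). ∎

Our **main result** is that $\mathcal A_k$ is asymptotically optimal.

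**Theorem 3.** *Let $p\in\{1,2\}$.*

*(i) Uniformly in $k\ge2$, as $\log^{(k-1)}L\to\infty$,*
$$
C_k=(p+3+o(1))\,L\,\big(\log^{(k-1)}L\big)^{p/(p+3)}.
$$

*(ii) For all sufficiently large $L$, we have $L/4\le C_\infty=O(L)$.*

### 3.3 Lower bounds

To reuse the argument in Section 4, we fix an integer offset $n_0\ge0$ and call $n(t)-n_0$ the *level*. For the single server, $n_0=0$.

**Definition.** Let $0\le a<1$ and $0<b\le1$. An *$(a,b)$-marker* labels each time as fast or slow, using only the history, so that $s\ge1-a$ at fast times and $s\le1-b$ at slow times.

We use two kinds of markers.

- If $a<b$ and the policy has no speed in $(1-b,1-a)$, a time is fast exactly when $s\ge1-a$.
- If $a>b$, the label becomes slow when $s<1-a$, becomes fast when $s>1-b$, and is otherwise unchanged.

In both cases, each change of label accounts for a separate speed change of at least $|a-b|$.

Fix a policy and finitely many such markers. Attribute each arrival and departure to the level and label just before it. For a given level and label, the number of arrivals in $[0,T]$ minus the time spent there is a martingale. So is the number of departures minus the integral of $s$ over that time. Both have second moment at most $T$, since departures never outnumber arrivals. By Doob's inequality and the Borel–Cantelli lemma along $T=2^j$, all these martingales are almost surely $o(T)$.

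Fix such a sample path on which the lower limit $C$ in (1) is finite. By a diagonal argument, choose a sequence $T\to\infty$ that attains $C$ and along which the following converge:

- $\pi_1(i)$ and $\pi_0(i)$, the fractions of time spent at level $i$ with a fast and a slow label, respectively;
- $\sigma_1(i)$ and $\sigma_0(i)$, the integrals of $s$ over those times, divided by $T$;
- $R$, the number of fast periods divided by $T$;
- $V$, the ratio $\mathrm{SC}(T)/T$.

The time average of $n$ is bounded along the sequence, so $\pi=\pi_0+\pi_1$ is a probability distribution. It does not depend on the marker. Put $N=\sum_{i\ge0}i\,\pi(i)$. For each marker,
$$
V\ge2R\,|a-b|^p.\tag{6}
$$
For the single server, Fatou's lemma gives $C\ge N+\Lambda V$. Work neutrality enters only through the following property of each marker:
$$
\sum_{i<0}\pi(i)+\pi_1(0)\le\eta:=L^{-6}.\tag{7}
$$
For the single server the left side is zero, because an empty system has speed zero and is labelled slow.

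**Lemma 4.** *For every level $i$,*
$$
J(i):=\sigma_1(i+1)-\pi_1(i)=\pi_0(i)-\sigma_0(i+1)\le R.
$$

*Proof.* Transitions $i\to i+1$ and $i+1\to i$ alternate. Their total numbers differ by at most one, which gives the equality. Their numbers within any one fast period also differ by at most one, which gives the inequality. ∎

**Lemma 5.** *Assume (7), and let $m\ge1$ be an integer. For an $(a,b)$-marker, $\pi_0(i)\le R/b$ for all $i$, and*
$$
\pi(i)\le(R+\eta)\left(\frac1b+m(1-a)^{-m}\right)\qquad(0\le i\le m).\tag{8}
$$
*If moreover $m\ge2N$, then*
$$
(R+\eta)\,m^2\left(\frac1{bm}+(1-a)^{-m}\right)\ge\frac12-\eta.\tag{9}
$$

*Proof.* Lemma 4 gives $\pi_0(i)\le R+(1-b)\pi_0(i+1)$. Iterating this yields $\pi_0(i)\le R/b$. Lemma 4 also gives $(1-a)\pi_1(i+1)\le\pi_1(i)+R$. By induction, $\pi_1(i)\le(\eta+iR)(1-a)^{-i}$ for $i\ge0$, and (8) follows.

If $m\ge2N$, then Markov's inequality and (7) give $\sum_{0\le i<m}\pi(i)\ge\frac12-\eta$. Summing (8) gives (9). ∎

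**Lemma 6.** *Assume (7). For large $L$, every policy has $N+\Lambda V\ge L/4$.*

*Proof.* Let $m=\lceil L/2\rceil$. We may assume $N\le m/2$. Take the marker with $a=1/m$ and $b=1/(2m)$. The bracket in (9) is at most $2+4$, so $R\ge(1-o(1))/(3L^2)$ as $L\to\infty$. By (6), $\Lambda V\ge(\frac23-o(1))L$. ∎

**Lemma 7.** *Assume (7). For $k\ge2$, every $k$-speed policy has $N+\Lambda V\ge(p+3-o(1))X$.*

The full proof is in Appendix A.2. It has three steps. First, (9) shows that, in units of $1/X$, each positive drift available to a cheap policy is at most about exponential in the previous one. Reaching speed zero then uses up all the speeds but one. Second, (8) shows that the queue is almost always above roughly $pg/a$, where $a$ is the smallest positive drift. Third, the one remaining speed forces a further $\sqrt{2/R}$ jobs on average.

*Proof of Theorem 3.* Part (i) follows from Lemmas 2 and 7. The lower bound in (ii) is Lemma 6.

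For the upper bound, fix a constant $g_*>1$ such that the $o(1)$ terms in Lemmas 2 and 7 are at most $1$ in absolute value when $g\ge g_*$. For $L\ge e^{g_*}$, let $k^*\ge2$ be the largest $k$ with $\log^{(k-1)}L\ge g_*$. Then $\log^{(k^*-1)}L<e^{g_*}$, so $\mathcal A_{k^*}$ has cost $O(L)$. ∎

**Corollary 8.** *For large $L$ and all $k\ge2$,*
$$
C_k/C_\infty=\Theta\Big(\big(\log^{(k-1)}L\big)^{p/(p+3)}\Big).
$$
*Thus $k=k(L)$ speeds give a bounded ratio as $L\to\infty$ if and only if $k\ge\log^*L-O(1)$.*

*Proof.* For $k\le k^*$, apply Theorem 3. For $k>k^*$, we have $C_\infty\le C_k\le C_{k^*}=O(L)$ and $1\le\log^{(k-1)}L<g_*$. Finally, $\log^{(k-1)}L$ is bounded exactly when $\log^*L-k$ is bounded above, and $C_1\ge C_2$. ∎

**Remark 3.** The order $L$ is also a lower bound for the Markovian policies of [1] under the jump convention. Let $p=2$, let $\mu_i$ be the speed with $i$ jobs, and let $\pi$ be the stationary law, with mean $N$. Then $\mu_i\pi(i)=\pi(i-1)$, where $\pi(-1)=0$. For $\phi(x)=\min\{x-1,c\}$,
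$$
\sum_i\pi(i)|\mu_{i+1}-\mu_i|\ge\sum_i\pi(i)\big(\phi(\mu_{i+1})-\phi(\mu_i)\big)=\sum_i\pi(i)(\mu_i-1)\phi(\mu_i).
$$
As $c\to\infty$, the right side tends to
$$
\sum_i\pi(i)(\mu_i-1)^2\ge\Big(\sum_i|\pi(i-1)-\pi(i)|\Big)^2\ge\big(2\max_i\pi(i)\big)^2\ge(2N+1)^{-2}.
$$
By Jensen's inequality, the cost $N+2\Lambda\sum_i\pi(i)(\mu_{i+1}-\mu_i)^2$ is at least $N+2\Lambda(2N+1)^{-4}=\Omega(L)$.

*Discussion:* The second speed improves the cost by a power of $\lambda$, and each further speed replaces the remaining loss by roughly its logarithm. No fixed number of speeds is constant competitive against the optimal online policy. This is in contrast to flow time plus energy, where one speed suffices [9].

### 3.4 Known job sizes

Keeping the server busy requires a stock of work, whereas (1) charges for the number of jobs. A policy that sees job sizes and can preempt may hold its stock in the form of large jobs. The same effect underlies the logarithmic heavy-traffic gain of SRPT for exponential sizes [14]. Here it saves a power of $\log L$, and knowledge of the future saves at most a further constant factor.

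**Theorem 9.** *Let $p\in\{1,2\}$, let $L$ be large, and put $Z=L/(\log L)^{(p+2)/(p+3)}$. Almost surely, every single server schedule has lower limit $\Omega(Z)$ in (1), even if it is chosen with knowledge of the entire input. A preemptive online policy that sees job sizes on arrival achieves cost $O(Z)$.*

## 4 Multiserver Model

Let $C_k^{\rm ms}$ and $C_\infty^{\rm ms}$ be the analogues of $C_k$ and $C_\infty$ for the multiserver model. Job sizes are again unknown to the policy.

**Theorem 10.** *Let $p=2$ and fix $\alpha>0$.*

*(i) Uniformly in $k\ge2$, as $\log^{(k-1)}L\to\infty$,*
$$
C_k^{\rm ms}=\lambda+(5+o(1))\,L\,\big(\log^{(k-1)}L\big)^{2/5}.
$$

*(ii) $C_\infty^{\rm ms}=\lambda+\Theta(\lambda^{3/5})$ as $\lambda\to\infty$.*

*Proof.* For the upper bounds, round the server count $\lambda(1+\delta)$ of $\mathcal A_k$ up to an integer $n_1$, and round each $\lambda(1-a_j)$ down. Since $\lambda/X\to\infty$, this increases $\delta$ and the $a_j$ by factors that are uniformly $1+o(1)$. The proof of Lemma 2 therefore still applies.

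Next raise all thresholds, including $M_k$, by $n_1$. More than $n_1$ jobs are now present whenever a server is active, so the policy is feasible. The shift adds $n_1=\lambda+O(\lambda/X)=\lambda+o(L)$ to the cost. This gives the upper bound in (i). Choosing $k$ as in the proof of Theorem 3 gives the upper bound in (ii).

For the lower bounds, let $d=\lceil\lambda^{0.55}\rceil$ and $n_0=\lfloor\lambda\rfloor-2d$. Write $\nu(i)=\pi(i-n_0)$ for the fraction of time with $i$ jobs. With $i+1$ jobs, the normalized speed is at most $(i+1)/\lambda$. The equality in Lemma 4 thus gives
$$
\nu(i)\le\frac{i+1}\lambda\,\nu(i+1).
$$
For $i\le n_0$, applying this $d$ times gives $\nu(i)\le(1-d/\lambda)^d\,\nu(i+d)$. Hence $\sum_{i\le n_0}\nu(i)\le e^{-\lambda^{0.1}}$, and (7) holds for large $\lambda$. Moreover,
$$
C\ge\sum_ii\,\nu(i)+\Lambda V\ge n_0(1-\eta)+N+\Lambda V=\lambda-o(L)+N+\Lambda V.
$$
Lemmas 6 and 7 complete the proof. ∎

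*Discussion:* The policy $s(t)=n(t)$ of [1] costs at least $(1+2\alpha)\lambda$ under either convention. By Theorem 10, two nonzero server counts already bring the heavy-traffic ratio to $1$. The requirement that each job use at most one server adds $\lambda$ to the cost, and leaves the next term as in the single server model.

## 5 Conclusions

For the stochastic single server model of [1] with quadratic switching cost, the correct heavy-traffic exponent is $3/5$. Without knowledge of job sizes, the optimal order is reached with $\log^*\lambda-O(1)$ speeds and no fewer. For every fixed number of speeds, we have found the optimal cost together with its leading constant. We have not determined the leading constant of $C_\infty$, and we have not treated general size distributions or the multiserver model with linear cost.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

We use the notation of Section 3.3. The following lemma is needed both here and for Lemma 7.

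**Lemma 11.** *Suppose that the speed has the same value $\mu>1$ at all fast times of a marker. Let $M\ge0$ and $U\ge1$ be integers, and put $q=\sum_{i>M}\pi_1(i)$. If*
$$
\frac{RU(U+1)}2+U\pi_1(M)\le q,
$$
*then $N\ge(M+U)q$.*

*Proof.* Let $H=M+U$. We have $J(i)=\mu\pi_1(i+1)-\pi_1(i)$. All sums below converge absolutely because $N<\infty$. Rearranging gives
$$
\sum_{i\ge M}(H-i)J(i)=\mu q-U\pi_1(M)+(\mu-1)\sum_{i>M}(H-i)\pi_1(i).\tag{10}
$$
By Lemma 4, the terms on the left with $i\le H$ sum to at most $RU(U+1)/2$.

Slow speeds are at most $1$, so Lemma 4 also gives $J(i)\ge\pi_0(i)-\pi_0(i+1)$. Hence
$$
\sum_{i>H}(i-H)J(i)\ge\sum_{i>H}\pi_0(i)\ge0.
$$
The left side of (10) is therefore at most $RU(U+1)/2$. By the hypothesis, $\sum_{i>M}(H-i)\pi_1(i)\le0$. Thus $N\ge\sum_{i>M}i\,\pi_1(i)\ge Hq$. ∎

We also note that **a policy of finite cost uses some speed greater than $1$**. Otherwise Lemma 4 would give $\pi(i)\le\pi(i+1)$ for all $i$, which is impossible for a probability distribution.

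*Proof of Lemma 1.* The upper bound follows from (3). For the lower bound, let $Y=\Lambda^{1/3}$ and assume $N+\Lambda V\le3Y$. The only nonzero speed is some $\mu>1$, and we use the $(0,1)$-marker.

By (6), $R=O(Y^{-2})$. By (9) with $m=\lceil6Y\rceil$, and since $\eta=o(Y^{-2})$, we have $R=\Omega(Y^{-2})$. Lemma 5 and Markov's inequality bound the total slow mass by $(Y^{3/2}+1)R+N/Y^{3/2}=o(1)$.

Apply Lemma 11 with $M=0$, so that $\pi_1(M)=0$ and $q=1-o(1)$. For each fixed $\varepsilon\in(0,1)$ and large $\Lambda$, its hypothesis holds with $U=\lfloor(1-\varepsilon)\sqrt{2/R}\rfloor$. Hence, by (6) and the AM–GM inequality,
$$
N+\Lambda V\ge(1-o(1))\left(\frac1{\sqrt{2R}}+\frac1{\sqrt{2R}}+2\Lambda R\right)\ge(3-o(1))\Lambda^{1/3}.\qquad∎
$$

### A.2 Proof of Lemma 7

We may assume $N+\Lambda V\le5X$. Put $m=\lceil10X\rceil$, so that $m\ge2N$. Since $X\le L\log L$, we have $\eta\le m^{-4}$ for large $g$.

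List the policy's speeds below $1$, including zero, as
$$
1-a_1>\dots>1-a_h=0,
$$
and put $a_0=0$. Here the $a_j$ belong to the given policy and not to $\mathcal A_k$. Some speed exceeds $1$, so $h\le k$.

For $0\le j<h$, let *marker $j$* be the $(a_j,a_{j+1})$-marker, and let $R_j$ be its rate of fast periods. Write $B_j=ma_j$. By (4), $V\le5g^p/X^{p+2}$. With (6), this gives
$$
(R_j+\eta)\,m^2=O\!\left(\frac{g^p}{(B_{j+1}-B_j)^p}\right).\tag{11}
$$
The term $\eta m^2\le m^{-2}$ is absorbed because $B_{j+1}-B_j\le m$.

**Step 1: exactly one speed is at least $1$.** We claim that, for an absolute constant $K$,
$$
B_{j+1}\le Kg\,e^{2B_j}\qquad(0\le j<h).\tag{12}
$$
This is clear if $B_{j+1}\le1$. It is also clear if $a_j>1/2$, since then $B_{j+1}\le m<2B_j$. In the remaining case, the bracket in (9) is at most $2e^{2B_j}$. Then (9) and (11) give $(B_{j+1}-B_j)^p=O(g^pe^{2B_j})$, which proves (12).

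Take $g$ large enough that $\log(4Kg)\le g/2$. For $i\ge1$, (12) gives
$$
B_{j+1}\ge\frac{g_{i+1}}4\quad\Longrightarrow\quad B_j\ge\frac{g_i-\log(4Kg)}2\ge\frac{g_i}4.
$$
Start from $B_h=m\ge L=g_k$ and apply this repeatedly. If $h<k$, we reach $B_0\ge g_{k-h}/4>0$, although $B_0=0$. Hence $h=k$, and $B_j\ge g_j/4$ for $1\le j\le k$. Together with (12) for $j=0$, this shows
$$
g/4\le B_1\le Kg,\qquad B_2\ge e^g/4.\tag{13}
$$
Thus $k-1$ of the nonzero speeds are below $1$, and the remaining one is some $\mu>1$.

**Step 2: the queue is rarely short.** Write $a=a_1$. By (13), $a=\Theta(g/X)$. Put
$$
M=\left\lfloor\frac{pg-\sqrt g}a\right\rfloor=\Theta(X).
$$
Since $X\ge e^g$, we have $Ma^2=O(g^2/X)=o(1)$. Therefore
$$
(1-a)^{-M}\le e^{Ma+Ma^2}=O\big(e^{pg-\sqrt g}\big).
$$
By (11) and (13), $R_1+\eta=O(g^pe^{-pg}X^{-2})$ and $1/a_2\le m$. Apply (8) to marker $1$, with $M$ in place of $m$. This gives
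$$
\max_{0\le i\le M}\pi(i)=O\big(g^pe^{-\sqrt g}/X\big)=o(1/X).\tag{14}
$$
With (7), it follows that $\sum_{i\le M}\pi(i)=o(1)$.

**Step 3: the cost above level $M$.** From here on, $\pi_0$, $\pi_1$ and $R=R_0$ refer to marker $0$. Its fast times are exactly the times with speed $\mu$. By (11) and (13), $R=O(X^{-2})$. By (9) and (13), $R=\Omega(X^{-2})$.

Lemma 5 gives $\pi_0(i)\le R/a=O(1/(gX))$. Splitting the sum at level $X\sqrt g$,
$$
\sum_i\pi_0(i)\le\eta+(X\sqrt g+1)\frac Ra+\frac N{X\sqrt g}=o(1).
$$
With Step 2, this shows that $q=\sum_{i>M}\pi_1(i)=1-o(1)$.

Fix $\varepsilon\in(0,1)$ and let $U=\lfloor(1-\varepsilon)\sqrt{2/R}\rfloor$. Then $U=O(X)$, so $U\pi_1(M)=o(1)$ by (14). Also $RU(U+1)/2\le(1-\varepsilon)^2+o(1)$. Lemma 11 therefore applies for large $g$. As $\varepsilon$ was arbitrary,
$$
N\ge(1-o(1))\left(\frac{pg}a+\sqrt{\frac2R}\right).
$$
By (6), $V\ge2Ra^p$. The AM–GM inequality for $p+3$ terms now gives
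$$
N+\Lambda V\ge(1-o(1))\left(p\cdot\frac ga+2\cdot\frac1{\sqrt{2R}}+2\Lambda Ra^p\right)\ge(p+3-o(1))\,(\Lambda g^p)^{1/(p+3)}.
$$
By (4), the right side is $(p+3-o(1))X$. None of the estimates depends on $k$. ∎

### A.3 Proof of Theorem 9

Let $Y=L(\log L)^{1/(p+3)}$, so that $Z=Y/\log L=\Lambda/Y^{p+2}$. In this proof, $o(1)$ refers to $L\to\infty$.

**Lower bound.** Put $\tau=Y^2$ and $z=3\log Y$. Call a job *huge* if its size exceeds $z$. Let $A(t)$ be the total size of the non-huge jobs that have arrived by time $t$, and $W(t)$ their remaining work. Let $S(t)=\int_0^ts$, and let $G(t)$ be the work done on huge jobs by time $t$. Then
$$
A=W+S-G,\qquad 0\le W\le zn.
$$
Write $\Delta f(t)=f(t+2\tau)-2f(t+\tau)+f(t)$ and $\langle f\rangle=\frac1T\int_0^{T-2\tau}f$. Every nonnegative nondecreasing function $F$ satisfies
$$
\langle F(\cdot+2\tau)-F\rangle\le2\tau F(T)/T.\tag{15}
$$
We estimate the four second differences.

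- The variable $\Delta A(0)$ is symmetric compound Poisson, with second moment $(4+o(1))Y^2$ and fourth moment $(48+o(1))Y^4$. Hölder's inequality gives $\mathbb E|\Delta A(0)|\ge(2/\sqrt3-o(1))Y$. By the ergodic theorem, almost surely $\langle|\Delta A|\rangle\ge Y$ for all large $T$.
- Huge jobs bring work at rate $(z+1)e^{-z}=(z+1)Y^{-3}$. By (15) and the strong law, almost surely $\langle|\Delta G|\rangle\le1$ for all large $T$, whatever the schedule.
- We have $\langle|\Delta W|\rangle\le\frac{4z}T\int_0^Tn$.
- Let $\omega(t)$ be the oscillation of $s$ on $[t,t+2\tau]$. Then $|\Delta S(t)|\le\tau\omega(t)$, and (2) gives $\omega(t)^p\le\mathrm{SC}(t+2\tau)-\mathrm{SC}(t)$. By Jensen's inequality and (15), $\langle|\Delta S|\rangle\le\tau\,(2\tau\,\mathrm{SC}(T)/T)^{1/p}$.

For all large $T$, one of $\langle|\Delta W|\rangle$ and $\langle|\Delta S|\rangle$ is therefore at least $Y/3$. Accordingly,
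$$
\frac1T\int_0^Tn\ge\frac Y{12z}\qquad\text{or}\qquad\frac{\mathrm{SC}(T)}T\ge\frac1{18\,Y^{p+2}}.
$$
In both cases the cost is $\Omega(Z)$.

**Upper bound.** Using the known sizes, simulate a first-come-first-served copy of the queue under the algorithm $\mathcal A_{k^*}$ from the proof of Theorem 3, tuned for $Y$ in place of $L$. The copy holds $O(Y)$ jobs on average, and its switching cost grows at rate $O(Y^{-p-2})$. Given its arrival and departure history, the remaining sizes in the copy are exponential with mean one. Its mean workload is therefore $O(Y)$ as well.

Run the real server at the same speed as the copy. Now put $z=\frac14\log Y$, and call a job *small* if its size is at most $z$. Give small jobs preemptive priority, and serve each of the two classes in order of arrival.

The two systems always have the same workload, so the real one is work neutral. It regenerates whenever it empties, with finite mean cycle length, so it suffices to bound long-run expectations. Its weighted switching cost is $O(\Lambda Y^{-p-2})=O(Z)$. All but at most one of the large jobs present have remaining size above $z$. Their mean number is thus $O(1+Y/z)=O(Z)$.

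It remains to count the small jobs. Put $\gamma=e^{-z}=Y^{-1/4}$. Compare them with a first-come-first-served queue that has the same speed and receives the same small jobs, each enlarged by $\gamma$. Clear this queue whenever the real system empties. Enlarging jobs can only delay departures. So if $\widetilde W$ is the workload of this queue, the real system has at most $1+\widetilde W/\gamma$ small jobs.

The enlarged jobs bring work at rate at most $1-(z+1)\gamma+\gamma\le1-2\gamma$. Every nonzero speed is at least $1-(\log Y)^2/Y\ge1-\gamma$. Clearing only lowers $\widetilde W$. Hence the drift of $\widetilde W^2$ is at most
$$
-2\gamma\widetilde W+2\widetilde W\,\mathbf 1\{s=0\}+O(1).\tag{16}
$$

A period of speed zero starts from an empty system and lasts for $H=O(Y)$ arrivals. It contributes $O(Y^2)$ to $\int\widetilde W$ in expectation. There is at most one such period in each cycle of the algorithm, and a cycle has mean length at least $U/\delta=\Omega(Y^2)$. The long-run mean of $\widetilde W\,\mathbf 1\{s=0\}$ is therefore $O(1)$.

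Since $\widetilde W^2$ is nonnegative and starts at zero, integrating (16) shows that the long-run mean of $\widetilde W$ is $O(1/\gamma)$. The mean number of small jobs is thus $O(\gamma^{-2})=O(\sqrt Y)=o(Z)$, and the total cost is $O(Z)$. ∎
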